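\documentclass[10pt, a4paper, notitlepage]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[small]{titlesec}

\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newenvironment{prf}{\begin{proof}[\bf Proof]}{\end{proof}}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of full adaptation for randomly truncated
Gaussian series priors with inverse gamma scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of van Waaij and van Zanten that a Gaussian series prior
with a random number of terms and an inverse gamma squared scale adapts to every Sobolev smoothness.
We bound the prior mass of a single cube, at a scale that is deliberately too large.
This needs no theory of Gaussian measures and no distinction between rough and smooth functions.
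The same inequality, at another scale, gives their second theorem, in which the rate has no
logarithmic factor.
\end{abstract}

\section{Introduction}

A prior on a function $f \in L^2[0,1]$ is often built from an orthonormal series by drawing
the number of terms $J$, a common scale $s$, and independent coefficients.
A convenient choice is to give the $j$th coefficient the law $N(0, s^2j^{-1-2\alpha})$ and to let $s^2$ be
inverse gamma, since conjugacy can then be exploited in computations, as in \cite{meulen2014}.

Contraction rates for series priors have been obtained by, among others, \cite{shenwasserman2001},
\cite{arbel2013}, \cite{shen2015} and, recently, \cite{norets2026}.
The prior just described was treated by \cite{waaij2017}.
For a true function of any smoothness $\beta > 0$, they verified the prior mass, remaining mass
and local entropy conditions of the general theory (\cite{GGV}, \cite{GVnoniid})
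at the rate $(n/\log n)^{-\beta/(1+2\beta)}$. For $\beta \le \alpha+1/2$ and
geometric-type priors on $J$ they also removed the logarithm.

Most of their proof concerns the prior mass. It combines a centered small ball bound,
an approximation in the reproducing kernel Hilbert space, and the inequality for shifted Gaussian
balls in \cite{rkhs2008}. The scale is then matched to the smoothness, in four cases
according to the position of $\beta$ relative to $\alpha$ and $\alpha+1/2$. To remove the logarithm
they use in addition a small ball estimate for the infinite series, from \cite{waaij2016}.

In this paper we dispense with all of these steps. The point is that for the main theorem
the scale does not have to be matched to the smoothness. Given $J=m$, we take $s$ of order
$m^{1/2+\alpha}$, so that every coefficient has a standard deviation between $1$ and a power of $m$.
Each coefficient then falls in a polynomially short interval around its true value with at least
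polynomially small probability. Multiplying $m$ such probabilities gives $e^{-O(m\log m)}$,
which is all that is required. To remove the logarithm we evaluate the same product at $s$ of
order $m^{\alpha-\beta}$ and use $m! \ge (m/e)^m$.

The ingredients have precedents. Bounding a prior probability by a volume times a minimal density is
standard for finite series priors. In \cite{arbel2013} the scales are deterministic and bounded,
and their condition (10) ties them to the true coefficients; for Gaussian coefficients it is verified,
in our notation, when $\beta \ge \alpha$. In \cite{shen2015} the finite-dimensional prior mass bound
is part of hypothesis (A2). Closest to our choice of scale is Assumption 7 of \cite{meulen2018}, who
study a Faber--Schauder version of the prior and require mass at polynomially large scales,
with exponents constrained by $|\alpha-\beta|$. That heavy tails make large values cheap is also the
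principle behind the priors of \cite{agapiou2024}. The use of a factorial to handle polynomially decaying
variances is familiar from the small ball calculations of \cite{shenwasserman2001} and \cite{belitser2003}.
Finally, the linear sieves and their local entropy bound are those of \cite{waaij2017}.
That part of the original argument was already short, and we include it to make the proof complete.

Section \ref{sec: prior} fixes the prior, Section \ref{sec: main} states the two theorems, and
Section \ref{sec: app} recalls their statistical consequences. The proofs, in
Sections \ref{sec: proof1} and \ref{sec: proof2}, use no result from the papers cited.

\section{Prior model}
\label{sec: prior}

Let $(\psi_j)_{j \ge 1}$ be any orthonormal basis of $L^2[0,1]$. For $\beta > 0$, the space $H^\beta[0,1]$
consists of the functions with $\|f\|_\beta^2 = \sum_j j^{2\beta}\langle f,\psi_j\rangle^2 < \infty$.
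Fix $\alpha > 0$. Under the prior $\Pi$,
\begin{equation}\label{eq: prior}
f = s\sum_{j=1}^J j^{-1/2-\alpha}Z_j\psi_j,
\end{equation}
where $J, s, Z_1, Z_2, \ldots$ are independent, $J$ has mass function $p$, the scale $s$ is positive,
$s^2$ has density $g$, and the $Z_j$ have the standard normal density $\phi$.

We write $\lesssim$ and $\gtrsim$ for inequalities up to a positive constant factor.
The assumption on $p$ is that for some $C, C' > 0$,
\begin{equation}\label{eq: p}
p(j) \gtrsim e^{-Cj\log j}, \qquad \sum_{i>j}p(i) \lesssim e^{-C'j}, \qquad j \in \NN = \{1,2,\ldots\}.
\end{equation}
The assumption on $g$ is that it is positive and continuous on $(0,\infty)$ and that for some $q < -1$ and $C'' > 0$,
\begin{equation}\label{eq: g}
g(x) \gtrsim e^{-C''/x} \quad \text{near $0$}, \qquad g(x) \gtrsim x^q \quad \text{near $\infty$}.
\end{equation}
Poisson and geometric laws satisfy \eqref{eq: p}, and inverse gamma densities satisfy \eqref{eq: g}.

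\section{Main results}
\label{sec: main}

The following is Theorem 3.1 of \cite{waaij2017}, with the dependence of the entropy bound on $K$ and $a$
written out. Here $N(\eps,\FF,\|\cdot\|_2)$ is the $\eps$-covering number of $\FF$ in $L^2[0,1]$.

\begin{thm}\label{thm: main}
Suppose that the prior \eqref{eq: prior} satisfies \eqref{eq: p} and \eqref{eq: g}, and that
$f_0 \in H^\beta[0,1]$ with $\beta > 0$. There are constants $c, A > 0$ for which
\[
\eps_n = c\Big(\frac{n}{\log n}\Big)^{-\beta/(1+2\beta)}
\]
has the following property. For each $K > 1$ and $n \ge 2$ there is a set $\FF_n \subset L^2[0,1]$ such that,
for all $a \in (0,1)$,
\begin{align}
\label{eq: pm} \Pi(f: \|f-f_0\|_2 \le \eps_n) & \ge e^{-n\eps_n^2},\\
\label{eq: rm} \Pi(f \notin \FF_n) & \le e^{-Kn\eps_n^2},\\
\label{eq: en} \sup_{\eps > \eps_n}\log N(a\eps, \{f \in \FF_n: \|f-f_0\|_2 \le \eps\}, \|\cdot\|_2)
& \le AK\log(3/a)\, n\eps_n^2.
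\end{align}
\end{thm}

The proof in Section \ref{sec: proof1} uses less than is assumed. It involves $g$ only on $[1,\infty)$,
so the condition near $0$ in \eqref{eq: g} can be dropped. It involves $\phi$ only through a lower bound on a
bounded interval, so the $Z_j$ may have any common density that is bounded away from zero on bounded sets.

The second result is Theorem 3.2 of \cite{waaij2017}. It requires the stronger condition that for some $C, C'>0$,
\begin{equation}\label{eq: pp}
p(j) \gtrsim e^{-Cj}, \qquad \sum_{i>j}p(i) \lesssim e^{-C'j}, \qquad j \in \NN.
\end{equation}

\begin{thm}\label{thm: main2}
Suppose that the prior \eqref{eq: prior} satisfies \eqref{eq: pp} and \eqref{eq: g}, and that
$f_0 \in H^\beta[0,1]$ with $0 < \beta \le \alpha+1/2$. Then the conclusion of Theorem \ref{thm: main}
holds with $\eps_n = cn^{-\beta/(1+2\beta)}$.
\end{thm}

This is proved in Section \ref{sec: proof2}. In both theorems the constants depend on $f_0$ only
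through an upper bound for $\|f_0\|_\beta$.

\section{Specific statistical settings}
\label{sec: app}

The applications in Section 4 of \cite{waaij2017} use only the statement of Theorem \ref{thm: main},
together with the general theorems of \cite{meulen2006}, and so carry over unchanged.
For a signal in $H^\beta[0,1]$ observed in white noise of level $n^{-1/2}$, they give the
posterior contraction rate $(n/\log n)^{-\beta/(1+2\beta)}$ in $L^2[0,1]$.
For the drift on $[0,1]$ of an ergodic diffusion observed up to time $T$, they give the same rate with
$T$ in place of $n$.

\section{Proof of Theorem \ref{thm: main}}
\label{sec: proof1}

From now on we write $\theta_j = \langle f_0,\psi_j\rangle$ and $R = 1+\|f_0\|_\beta$.

\subsection{Prior mass}

\begin{thm}\label{thm: pm1}
Under the assumptions of Theorem \ref{thm: main} there is a constant $D > 0$ such that for all $m \in \NN$,
\[
-\log\Pi(f: \|f-f_0\|_2 \le Rm^{-\beta}) \le Dm\log(2m).
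\]
\end{thm}

\begin{prf}
Put $\delta = m^{-1/2-\beta}$. If $J = m$ and
\begin{equation}\label{eq: cube}
|sj^{-1/2-\alpha}Z_j - \theta_j| \le \delta, \qquad j = 1, \ldots, m,
\end{equation}
then
\[
\|f-f_0\|_2^2 \le m\delta^2 + \sum_{j>m}\theta_j^2 \le (1+\|f_0\|_\beta^2)m^{-2\beta} \le R^2m^{-2\beta}.
\]
Let $\tau > 0$ and $w_j = j^{1/2+\alpha}/\tau$. Given $s \in [\tau,2\tau]$, the $j$th condition
in \eqref{eq: cube} asks that $Z_j$ lies in an interval of length at least $\delta w_j$, all of whose points are within
$(|\theta_j|+\delta)w_j$ of the origin. By independence,
\begin{equation}\label{eq: key}
\Pi(f: \|f-f_0\|_2 \le Rm^{-\beta}) \ge
p(m)\,\Big(\int_{\tau^2}^{4\tau^2} g(x)\,dx\Big)\prod_{j=1}^m \delta w_j\,\phi\big((|\theta_j|+\delta)w_j\big).
\end{equation}

Take $\tau = m^{1/2+\alpha}$. Then $m^{-1/2-\alpha} \le w_j \le 1$, and $|\theta_j|+\delta \le R$, so every
factor in the product is at least $\phi(R)m^{-1-\alpha-\beta}$. Since $g(x) \gtrsim x^q$ on $[1,\infty)$, the
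right side of \eqref{eq: key} is at least a constant times
\[
e^{-Cm\log m}\; m^{(1+2\alpha)(q+1)}\;\big(\phi(R)m^{-1-\alpha-\beta}\big)^m.
\]
Now take logarithms.
\end{prf}

To deduce \eqref{eq: pm}, let $r = (n/\log n)^{1/(1+2\beta)}$, so that $\eps_n = cr^{-\beta}$ and
$n\eps_n^2 = c^2r\log n$, and take $m = \lceil r\rceil$. As $1 \le r \le 2n$, we have $m \le 2r$ and
$2m \le 8n \le n^4$. With $c = \max(R,\sqrt{8D})$ it follows that $Rm^{-\beta} \le \eps_n$ and
$Dm\log(2m) \le 8Dr\log n \le n\eps_n^2$.

\subsection{Sieves, remaining mass and entropy}
\label{sec: sieves}

The only property of $\eps_n$ used here is that $n\eps_n^2 \ge \log 2$.
Choose $L \ge 1$ with $\Pi(J > j) \le Le^{-C'j}$ for all $j \in \NN$, and set
\[
\FF_n = \operatorname{span}(\psi_1,\ldots,\psi_{J_n}), \qquad
J_n = \big\lceil (Kn\eps_n^2 + \log L)/C' \big\rceil.
\]
Then $\Pi(f \notin \FF_n) \le \Pi(J > J_n) \le e^{-Kn\eps_n^2}$, which is \eqref{eq: rm}. Moreover,
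$J_n \le AKn\eps_n^2$ for a constant $A$ that depends only on $L$ and $C'$.

The set $\{f \in \FF_n: \|f-f_0\|_2 \le \eps\}$ is contained in the ball of radius $\eps$ in $\FF_n$ around
the orthogonal projection of $f_0$. If points of this set are more than $a\eps$ apart, then the balls in $\FF_n$
of radius $a\eps/2$ around them are disjoint and lie in a ball of radius $3\eps/2$.
Comparing volumes shows that there are at most $(3/a)^{J_n}$ such points. A maximal collection
is an $a\eps$-net, and \eqref{eq: en} follows. \qed

\section{Proof of Theorem \ref{thm: main2}}
\label{sec: proof2}

A different choice of $\tau$ in \eqref{eq: key} removes the logarithm from Theorem \ref{thm: pm1}.

\begin{thm}\label{thm: pm2}
Under the assumptions of Theorem \ref{thm: main2} there is a constant $D > 0$ such that for all $m \in \NN$,
\[
-\log\Pi(f: \|f-f_0\|_2 \le Rm^{-\beta}) \le Dm.
\]
\end{thm}

\begin{prf}
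Take $\tau = m^{\alpha-\beta}$. For $j \le m$ we then have, because $\beta \le \alpha+1/2$,
\[
\delta w_j = (j/m)^{1/2+\alpha}, \qquad
w_j = \sqrt m\, j^\beta (j/m)^{1/2+\alpha-\beta} \le \sqrt m\, j^\beta.
\]
By the triangle inequality in $\mathbb{R}^m$,
\[
\sum_{j=1}^m (|\theta_j|+\delta)^2w_j^2 \le m\big(\|f_0\|_\beta + \delta m^{1/2+\beta}\big)^2 = mR^2.
\]
Since $e^m \ge m^m/m!$, the product in \eqref{eq: key} is therefore at least
\[
(m!/m^m)^{1/2+\alpha}\,\phi(R)^m \ge \big(e^{-1/2-\alpha}\phi(R)\big)^m.
\]
By \eqref{eq: g}, positivity and continuity, $g(x) \gtrsim e^{-C''/x}(1+x)^q$ on all of $(0,\infty)$.
As $1/m \le \tau^2 \le m^{2\alpha}$, the integral in \eqref{eq: key} is at least a constant times
$m^{-1}e^{-C''m}(1+4m^{2\alpha})^q$. Finally $p(m) \gtrsim e^{-Cm}$, so minus the logarithm of each
of the three factors is at most a constant times $m$.
\end{prf}

Now let $r = n^{1/(1+2\beta)}$, $m = \lceil r\rceil \le 2r$ and $c = \max(R,\sqrt{2D})$. Then
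$Rm^{-\beta} \le cr^{-\beta} = \eps_n$ and $Dm \le c^2r = n\eps_n^2$, which gives \eqref{eq: pm}.
Since $n\eps_n^2 \ge 1$, Section \ref{sec: sieves} gives \eqref{eq: rm} and \eqref{eq: en}. \qed

\end{document}
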